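# Online Multiple Kernel Learning: A Short Proof of the Mistake Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Online Multiple Kernel Learning* (OMKL) trains one classifier per kernel while learning how to weight the classifiers. Jin, Hoi and Yang bounded the mistakes of this scheme by the objective of batch multiple kernel learning. Their proof combines a relative entropy analysis of the weights with a distance analysis of every classifier, and reaches the combined kernel through a minimax argument. We give a shorter, self-contained proof that follows one kernel and its weight. It is a chain of three elementary inequalities, and it uses no relative entropy, distance to a comparator, projection theorem or minimax theorem. The algorithm, hypotheses and constants are unchanged. We also recover the bounds for combining binary predictions and for the stochastic algorithms.

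**Keywords:** Mistake bounds, Multiple kernel learning, Perceptron

## 1 Introduction

*Online learning* asks for a prediction on each example before its label is revealed. *Multiple kernel learning* asks for a good predictor when the kernel may be any convex combination of $m$ given kernels. Jin, Hoi and Yang [10] joined the two problems by running a Perceptron for each kernel and combining the Perceptrons with exponential weights. They studied a weighted vote of the binary predictions (OMKL-P) and a weighted average of the real-valued outputs (OMKL-O).

Their bounds for OMKL-P compete with the best single kernel. Their deterministic bound for OMKL-O [10, Theorem 8 and Corollary 9] competes with the best *combination* of kernels, and we call it the **main theorem**. Let $\lambda$ be the learning rate of the weights, and let $R$ be the radius at which the classifiers are clipped. The theorem says that the number $M$ of mistakes satisfies

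$$(1-\lambda R^2)M\le r^2+2L+\frac{2\ln m}{\lambda}$$

for every comparator with norm $r\le R$ and total hinge loss $L$.

Our proof rests on one observation: *the weight of a kernel already bounds the length of the sum of its updates.* Let $S_i$ be this sum for kernel $i$. Choose the kernel $j$ for which it is longest, and let $w_j$ be its final weight. The whole argument is

$$2(M-L)\ \le\ 2r\|S_j\|\ \le\ r^2+M+\frac2\lambda\ln w_j\ \le\ r^2+M+\lambda R^2M+\frac{2\ln m}{\lambda}.$$

The first step is Cauchy–Schwarz. The second expands a square and uses the triangle inequality. The third bounds the exponential function by a chord. After the first step, only the norm of the comparator remains.

Section 2 discusses earlier work, and Section 3 gives the setting and the inequality behind the second step. Sections 4 and 5 treat OMKL-P and OMKL-O, and Section 6 concludes. The main theorem is Theorem 5. Its proof needs only Section 3.

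## 2 Related Work

We draw on ideas from both *online learning* and *kernel learning*.

Bounding the sum of the Perceptron's updates from above and below is Novikoff's argument [14]. The version closest to ours is that of Mohri and Rostamizadeh [13, Lemma 1], which treats one kernel without clipping, with updates only at nonpositive margins. Comparing one weight with the total weight comes from Weighted Majority [11] and Hedge [7]. The chord bound is the familiar step in Hoeffding's inequality [8]. Dropping a linear term on mistake rounds is standard for Winnow-type algorithms [3, Chapter 12].

The inequality in our Theorem 1 is equivalent to the regret bound for projected gradient descent with linear losses on a ball [17]. Rakhlin and Sridharan [15] likewise read such regret bounds as bounds on the norm of a sum. The usual proof follows the distance to a comparator and uses the Pythagorean property of projections [2]. Ours counts the length removed by clipping. Charging separately for the effect of shrinking also appears in the analysis of the Forgetron [6].

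In kernel learning, it is known that a linear objective over combinations of kernels is optimized at a single kernel. This fact underlies the duality in [1] and the generalization bounds in [4], and it is explicit in [16, Section 3.4]. We apply it to the mistake rounds of the algorithm.

Later work on OMKL includes [9] and [12], and a different online algorithm for multiple kernels is given in [5]. The analysis in [12] again composes a bound for Hedge with a bound for each kernel. The only published proof of the main theorem known to us is the one in [10]. Our contribution is a shorter route to that theorem from the classical ingredients above.

## 3 Online Multiple Kernel Learning

Fix examples $(x_1,y_1),\dots,(x_T,y_T)$ with $y_t\in\{-1,+1\}$, and kernels $\kappa_1,\dots,\kappa_m$ with $\kappa_i(x,x)\le1$. We use the following notation.

- $\mathcal H_\kappa$ is the reproducing kernel Hilbert space of $\kappa$. Each norm is taken in the space in which its argument was introduced.
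- $\Delta$ is the probability simplex, and $\kappa_{\mathbf u}=\sum_iu_i\kappa_i$ for $\mathbf u\in\Delta$.
- $L(h)=\sum_{t=1}^T\max(0,1-y_th(x_t))$ is the total hinge loss of $h$.
- $f_i^t\in\mathcal H_{\kappa_i}$ and $w_i^t$ are the classifier and weight of kernel $i$ in round $t$. Initially $f_i^1=0$ and $w_i^1=1$.
- $W_t=\sum_iw_i^t$, $q_i^t=w_i^t/W_t$, and $a_i^t=y_tf_i^t(x_t)$.
- $\beta\in(0,1)$ is the discount parameter, and $\lambda=\ln(1/\beta)$.
- $\Pi_R(f)=f/\max(1,\|f\|/R)$ clips $f$ at radius $R$, and $\Pi_\infty$ is the identity.

By the definition of $L$, every set $I$ of rounds and every function $h$ satisfy

$$|I|-L(h)\le\sum_{t\in I}y_th(x_t).\tag{1}$$

The next theorem bounds the length of a sum of updates, whether or not they are clipped.

**Theorem 1** *Let $v_1,\dots,v_T$ be vectors in a real Hilbert space, and let $0<R\le\infty$. Set $f^1=0$ and $f^{t+1}=\Pi_R(f^t+v_t)$. For every real $r$ with $0\le r\le R$,*

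$$2r\Big\|\sum_tv_t\Big\|\le r^2+\sum_t\big(2\langle f^t,v_t\rangle+\|v_t\|^2\big).$$

*Proof.* Let $d_t=\|f^t+v_t-f^{t+1}\|$ be the length cut off in step $t$. The cut is radial, so $\|f^t+v_t\|=\|f^{t+1}\|+d_t$. Also, either $d_t=0$ or $\|f^{t+1}\|=R\ge r$. Squaring therefore gives

$$\|f^{t+1}\|^2-\|f^t\|^2+2rd_t\le2\langle f^t,v_t\rangle+\|v_t\|^2.\tag{2}$$

The vector $\sum_tv_t$ equals $f^{T+1}$ plus the pieces cut off. Hence

$$2r\Big\|\sum_tv_t\Big\|\le2r\|f^{T+1}\|+2r\sum_td_t\le r^2+\|f^{T+1}\|^2+2r\sum_td_t.$$

The last two terms are the sum over $t$ of the left side of (2). ∎

## 4 Mistake Bounds for Learning by Predictions (OMKL-P)

Algorithm 1 covers the algorithms of [10] for this setup. The flag $\xi_i^t\in\{0,1\}$ says whether kernel $i$ may be updated in round $t$.

> **Algorithm 1** (OMKL-P [10]). For $t=1,\dots,T$:
>
> 1. Predict $\operatorname{sign}\big(\sum_iq_i^t\operatorname{sign}f_i^t(x_t)\big)$ and observe $y_t$.
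> 2. Put $z_i^t=1$ if $a_i^t\le0$, and $z_i^t=0$ otherwise. Choose the flags $\xi_i^t$.
> 3. For all $i$, set $w_i^{t+1}=w_i^t\beta^{\xi_i^tz_i^t}$ and $f_i^{t+1}=f_i^t+\xi_i^tz_i^ty_t\kappa_i(x_t,\cdot)$.

As in [10], $M$ here counts the rounds with $\sum_iq_i^tz_i^t\ge1/2$. These include all wrong predictions. The benchmark is

$$g^*=\min_i\inf_{h\in\mathcal H_{\kappa_i}}\big(\|h\|^2+2L(h)\big).$$

### 4.1 Deterministic Approaches

In the deterministic algorithms, every flag equals $1$.

**Theorem 2** ([10, Theorem 2]) *With all flags equal to $1$, Algorithm 1 satisfies*

$$M\le\frac{2(\lambda g^*+\ln m)}{1-\beta}.$$

Complete proofs of this and the later theorems are in the Appendix. The proof of Theorem 2 is just Novikoff's argument followed by the Weighted Majority count, and we claim no novelty for it.

A second deterministic algorithm of [10] penalizes larger errors more heavily.

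**Theorem 3** *Let $\gamma>0$ and let all flags equal $1$. Replace the weight update by $w_i^{t+1}=w_i^t\beta^{\nu_i^t}$, where $\nu_i^t=z_i^t\big(1/2+\min(\gamma,-a_i^t)\big)$. Then*

$$M\le\frac{\lambda g^*+2\ln m}{1-\sqrt\beta}\le\frac{(1+2\gamma)(\lambda g^*+2\ln m)}{1-\beta^{1/2+\gamma}}.$$

**Remark** The last expression is the bound of [10, Theorem 3]. The middle one shows that the dependence on $\gamma$ is unnecessary.

### 4.2 Stochastic Approaches

The stochastic algorithms draw the flags at random.

**Theorem 4** *Suppose that each flag equals $1$ with probability at least $p>0$, conditionally on the earlier rounds. Then Algorithm 1 satisfies*

$$\mathrm E[M]\le\frac{2(\lambda g^*+\ln m)}{p(1-\beta)}.$$

**Remark** With smoothing parameter $\delta$, the single update rule of [10] has $p=\delta/m$ and the multiple update rule has $p=\delta$. These values give Theorems 6 and 7 of that paper.

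## 5 Mistake Bounds for Learning by Outputs (OMKL-O)

### 5.1 A Deterministic Approach

In this setup, all classifiers are updated when their combination errs, including those that were right.

> **Algorithm 2** (OMKL-O [10, Algorithm 5]). Fix $0<R<\infty$. For $t=1,\dots,T$:
>
> 1. Predict $\hat y_t=\operatorname{sign}\big(\sum_iq_i^tf_i^t(x_t)\big)$ and observe $y_t$.
> 2. For all $i$, put $v_i^t=y_t\kappa_i(x_t,\cdot)$ if $\hat y_ty_t\le0$, and $v_i^t=0$ otherwise.
> 3. For all $i$, set $w_i^{t+1}=w_i^te^{\lambda\langle f_i^t,v_i^t\rangle}$ and $f_i^{t+1}=\Pi_R(f_i^t+v_i^t)$.

Let $I=\{t:\hat y_ty_t\le0\}$ and $M=|I|$. For $t\in I$, the factor in step 3 is $e^{\lambda a_i^t}=\beta^{-y_tf_i^t(x_t)}$, as in [10].

**Theorem 5** (Main theorem; [10, Theorem 8 and Corollary 9]) *Let $\lambda R^2<1$ and $\mathbf u\in\Delta$. Algorithm 2 satisfies both of the following bounds.*

*(a) For all $h_i\in\mathcal H_{\kappa_i}$ with $\|h_i\|\le R$,*

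$$M\le\frac{\sum_iu_i\|h_i\|^2+2L\big(\sum_iu_ih_i\big)}{1-\lambda R^2}+\frac{2\ln m}{(1-\lambda R^2)\lambda}.$$

*(b) For all $h\in\mathcal H_{\kappa_{\mathbf u}}$ with $\|h\|\le R$,*

$$M\le\frac{\|h\|^2+2L(h)}{1-\lambda R^2}+\frac{2\ln m}{(1-\lambda R^2)\lambda}.$$

**Remark** The proof of (a) in [10] linearizes the loss and splits the regret in two. It bounds one part by following $\mathrm{KL}(\mathbf u\|\mathbf q_t)$, using an argument imported from [3]. It bounds the other by following the $m$ distances $\|f_i^t-h_i\|$ through the projections. Part (b) is then deduced from a separate theorem, proved by a minimax exchange, that identifies two batch problems.

Substituting the standard regret bound for exponential weights would remove the relative entropy. It would keep the distances, the projection property and the passage between the two classes of comparators. Our proof needs none of these. It applies Theorem 1 to a single kernel, and (a) and (b) differ only in one use of Cauchy–Schwarz.

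### 5.2 A Stochastic Approach

The stochastic version [10, Algorithm 6] changes only step 2. In a round $t\in I$, it draws one index $i_t$ with probabilities $p_i^t\ge\delta/m$ determined by the earlier rounds. It sets $v_i^t=(\eta/p_i^t)\,y_t\kappa_i(x_t,\cdot)$ for $i=i_t$, and $v_i^t=0$ for the other kernels.

**Theorem 6** *Put*

$$A=\frac{R^2}2+\frac{\ln m}\lambda,\qquad B=\frac{\lambda R^2m^2}{2\delta^2}+\frac m{2\delta}.$$

*For every $\eta>0$, $\mathbf u\in\Delta$ and $h_i\in\mathcal H_{\kappa_i}$ with $\|h_i\|\le R$,*

$$\mathrm E[M]\le L\Big(\sum_iu_ih_i\Big)+\frac A\eta+\eta B\,\mathrm E[M].$$

*In particular, $\eta=\sqrt{A/(BT)}$ gives $\mathrm E[M]\le L(\sum_iu_ih_i)+2\sqrt{ABT}$.*

**Remark** The last bound is that of [10, Theorem 10]. The step size is printed there as $\sqrt{A/B}$. We read the missing $T$ as a misprint, and do not claim that bound for the printed value.

## 6 Conclusions

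The main mistake bound for OMKL can be proved in the manner of the Perceptron convergence theorem. If a good combination of kernels exists, many mistakes force one kernel to have a long sum of updates. That kernel must then have a large weight, but the total weight grows slowly on mistake rounds. The same inequality for clipped sums also handles the voting and stochastic algorithms.

## Appendix

### Proof of Theorem 2

*Proof.* Fix $i$ and $h\in\mathcal H_{\kappa_i}$. Let $J$ be the set of rounds with $\xi_i^tz_i^t=1$, and let $S=\sum_{t\in J}y_t\kappa_i(x_t,\cdot)$. By (1), Cauchy–Schwarz and Theorem 1 with $R=\infty$,

$$2(|J|-L(h))\le2\|h\|\|S\|\le\|h\|^2+|J|+2\sum_{t\in J}a_i^t.$$

Since $a_i^t\le0$ on $J$, the best kernel $i$ satisfies

$$|J|\le\sum_{t\in J}(1-2a_i^t)\le g^*.\tag{3}$$

The total weight never increases. Each of the $M$ counted rounds multiplies it by at most $(1+\beta)/2\le e^{-(1-\beta)/2}$. Thus

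$$\beta^{g^*}\le w_i^{T+1}\le W_{T+1}\le me^{-(1-\beta)M/2},$$

and taking logarithms finishes the proof. ∎

### Proof of Theorem 3

*Proof.* We have $z_i^t/2\le\nu_i^t\le z_i^t(1-2a_i^t)/2$. The upper estimate and (3) give $W_{T+1}\ge\beta^{g^*/2}$. The lower estimate gives $W_{T+1}\le me^{-(1-\sqrt\beta)M/2}$, as above. This proves the first inequality. The second is Bernoulli's inequality $1-s^{1+2\gamma}\le(1+2\gamma)(1-s)$ at $s=\sqrt\beta$. ∎

### Proof of Theorem 4

*Proof.* Inequality (3) holds for any choice of flags, so $\ln W_{T+1}\ge-\lambda g^*$ always. Since $\ln(1-x)\le-x$,

$$\ln(W_{t+1}/W_t)\le-(1-\beta)\sum_iq_i^t\xi_i^tz_i^t.$$

The right side is never positive. In a counted round, its expectation given the earlier rounds is at most $-p(1-\beta)/2$. Summing gives $-\lambda g^*\le\ln m-p(1-\beta)\mathrm E[M]/2$. ∎

### Proof of Theorem 5

*Proof.* Let $S_i=\sum_{t\in I}y_t\kappa_i(x_t,\cdot)\in\mathcal H_{\kappa_i}$, and choose $j$ with $\|S_j\|$ largest.

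*Step 1: the sum $S_j$ is long.* In case (a), put $h=\sum_iu_ih_i$ and $r=(\sum_iu_i\|h_i\|^2)^{1/2}$. Then

$$\sum_{t\in I}y_th(x_t)=\sum_iu_i\langle h_i,S_i\rangle\le r\|S_j\|.$$

In case (b), put $r=\|h\|$. The same sum is now the inner product in $\mathcal H_{\kappa_{\mathbf u}}$ of $h$ with $\sum_{t\in I}y_t\kappa_{\mathbf u}(x_t,\cdot)$. This vector has squared norm

$$\sum_{s,t\in I}y_sy_t\kappa_{\mathbf u}(x_s,x_t)=\sum_iu_i\|S_i\|^2\le\|S_j\|^2.$$

In both cases $r\le R$, and (1) gives

$$M-L(h)\le r\|S_j\|.\tag{4}$$

*Step 2: a long sum has a large weight.* The weight update gives $\ln w_j^{T+1}=\lambda\sum_t\langle f_j^t,v_j^t\rangle$. Also $\sum_tv_j^t=S_j$ and $\sum_t\|v_j^t\|^2\le M$. So Theorem 1 yields

$$2r\|S_j\|\le r^2+M+\frac2\lambda\ln w_j^{T+1}.\tag{5}$$

*Step 3: the total weight grows slowly.* A convex function lies below its chord, so

$$e^{\lambda a}\le\cosh(\lambda R)+\frac aR\sinh(\lambda R)\qquad\text{for }|a|\le R.\tag{6}$$

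For $t\in I$ we have $|a_i^t|\le\|f_i^t\|\le R$ and $\sum_iw_i^ta_i^t\le0$. Therefore

$$W_{t+1}=\sum_iw_i^te^{\lambda a_i^t}\le W_t\cosh(\lambda R)\le W_te^{\lambda^2R^2/2},$$

where the last step compares power series using $(2k)!\ge2^kk!$. The weights do not change in the other rounds, so

$$\ln w_j^{T+1}\le\ln W_{T+1}\le\ln m+\lambda^2R^2M/2.\tag{7}$$

Chaining (4), (5) and (7) gives

$$(1-\lambda R^2)M\le r^2+2L(h)+\frac{2\ln m}\lambda,$$

which proves both (a) and (b). ∎

### Proof of Theorem 6

*Proof.* Whether $t\in I$ is determined by the earlier draws. Condition on these draws and suppose $t\in I$. Then $v_i^t$ has mean $\eta y_t\kappa_i(x_t,\cdot)$, and $\|v_i^t\|^2$ has mean at most $\eta^2m/\delta$. Moreover, $|\langle f_i^t,v_i^t\rangle|\le\rho:=\eta Rm/\delta$.

Apply (6) with $\rho$ in place of $R$. The linear terms, weighted by $q_i^t$, have a sum of nonpositive mean. So $W_{t+1}/W_t$ has conditional mean at most $e^{\lambda^2\rho^2/2}$. By Jensen's inequality and summation,

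$$\mathrm E[\ln W_{T+1}]\le\ln m+\lambda^2\rho^2\,\mathrm E[M]/2.$$

For each $i$, Theorem 1 with $r=R$ gives

$$2\Big\langle h_i,\sum_tv_i^t\Big\rangle\le R^2+\frac2\lambda\ln W_{T+1}+\sum_t\|v_i^t\|^2.$$

Taking expectations,

$$2\eta\,\mathrm E\Big[\sum_{t\in I}y_th_i(x_t)\Big]\le2A+2\eta^2B\,\mathrm E[M].$$

Average with the weights $u_i$ and apply (1). The final claim follows from $M\le T$. ∎
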